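\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\round}{\operatorname{round}}

\title{Computing Walrasian Prices from Aggregate Demand:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Paes Leme and Wong on computing exact
Walrasian prices from an aggregate demand oracle. For a market with $n$
indivisible goods that has an equilibrium, and integer valuations of known
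maximum size, the theorem finds such prices with $\Ot(n^2)$ queries and
$\Ot(n^5)$ arithmetic operations. For gross substitutes, a randomized algorithm
needs only $\Ot(n)$ queries and $\Ot(n^3)$ operations. Here $\Ot$ hides
logarithms of $n$, the supplies and the values.

One algorithm covers both cases. It runs a cutting plane method as a black box,
rounds every point queried, and then eliminates the rounded points at a cost of
one query each. The survivor is the Walrasian price vector of least Euclidean
norm. The analysis rests on a single inequality and needs no accuracy
certificate or isolation lemma. In particular, the bound for general valuations
is achieved deterministically.
\end{abstract}

\section{Introduction}

\subsection{Finding prices from sales totals}

A seller who posts prices can see how many units of each good are requested.
She may have no idea who requested them, or how much they would have paid. Can
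she find prices that clear the market from these totals alone?

There is reason for doubt. Take one item and two buyers who both value it at
$1$. The only equilibrium price is $1$. At that price both buyers are
indifferent, so the reported demand may well be $0$ or $2$. The seller can post
the right price without seeing the market clear.

The main theorem of Paes Leme and Wong \cite{PW} says that she can nevertheless
find equilibrium prices exactly, at a cost that does not depend on the number
of buyers.

\begin{theorem*}[informal]
Consider a market with $n$ indivisible goods and integer valuations of known
maximum size. If it has a Walrasian equilibrium, then exact Walrasian prices can
be computed with $\Ot(n^2)$ aggregate demand queries and $\Ot(n^5)$ arithmetic
operations. For gross substitute valuations, a randomized algorithm does so with
$\Ot(n)$ queries and $\Ot(n^3)$ operations.
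\end{theorem*}

The purpose of this paper is to prove both statements more simply. The precise
versions are Theorems \ref{thm:general} and \ref{thm:gs}.

\subsection{Our algorithm and techniques}

The proof in \cite{PW} minimizes a convex potential whose subgradients are
observable but whose values are not. A cutting plane method passes close to a
minimizer, but without values it is unclear which iterate is the good one. That
proof therefore takes a dual certificate from the method of \cite{LSW}, controls
the weight that the certificate puts on the bounding box, and uses it to average
the iterates. To round the average, it first makes the minimizer unique. This
takes an isolation lemma for general valuations, and integrality and lattice
theorems for gross substitutes.

\paragraph{General valuations (Section \ref{sec:general}).}
We round first and choose afterwards. Our target is the Walrasian price vector
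$p^*$ of least norm, which is automatically unique. If $s$ is the supply,
$d(p)$ the reported demand and $\Lambda$ a large enough number, then the
observable vector $g(p)=\Lambda(s-d(p))+p$ satisfies
\[
g(p)\cdot(p-p^*)\ \ge\ \norm{p-p^*}^2\qquad\text{for all }p.
\]
We use this inequality twice. First, a cutting plane method guided by $g$ must
pass close to $p^*$, so rounding all its queries gives a list that contains
$p^*$ \emph{exactly}. Second, for any two distinct entries of the list, the
value of $g$ at their midpoint identifies one that is not $p^*$. We never need
to know which of two wrong entries is better.

\paragraph{Gross substitutes (Section \ref{sec:gs}).}
Only one parameter changes. The constraints that determine $p^*$ now form a
forest, so the denominators of $p^*$ and the weight $\Lambda$ are polynomially
bounded.

\subsection{Comparison to related work}

\paragraph{The aggregate demand model.}
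The closest works are \cite{PW} and the paper of Jiang, Lee, Song and Wong
\cite{JLSW}. The latter applies a faster cutting plane method to the approach of
\cite{PW} and obtains $\Ot(n^4)$ operations for general valuations. With their
randomized method our proof also gives $\Ot(n^4)$, with one more logarithmic
factor than their bound.

\paragraph{Optimization without function values.}
Accuracy certificates for cutting plane methods were developed by Nemirovski,
Onn and Rothblum \cite{NOR}. Exact solutions in oracle models can be found by
lattice techniques \cite{GLS,Jiang} or from approximate dual certificates
\cite{DVZ}. We use none of these techniques.

\paragraph{Borrowed ideas.}
That a small quadratic term selects the least-norm optimum of a linear program
goes back to Mangasarian and Meyer \cite{MM}. Friedlander and Tseng \cite{FT}
relate the admissible size of that term to a Lagrange multiplier. Lemma
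\ref{lem:key} is this argument, written for excess supply. Lemma
\ref{lem:revealed} is a standard revealed preference calculation, and takes the
place of the subgradient lemma of \cite{PW}. Rounding by continued fractions is
classical \cite{GLS,Schrijver} and is used in \cite{PW}, as is the description
of Walrasian prices for gross substitutes by difference constraints. Our
midpoint test is one step of bisection, and the elimination follows the
folklore procedure for finding a sink in a tournament. Our contribution is to
combine these ideas so that rounding comes before selection.

\subsection{Conclusion and Discussion}

The argument asks nothing of a cutting plane method except that it find a point
in a convex set containing a small ball. The textbook ellipsoid method therefore
gives polynomial time. Vaidya's method gives the bound claimed in \cite{PW} for
general valuations, and does so without randomness.

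As in \cite{PW}, the existence of an equilibrium for general valuations is a
promise that the algorithm does not test. That paper also has results on value
oracles and robust prices, which are not our subject here.

\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and use $\norm{\cdot}$ for the Euclidean norm. The
unit vectors of $\R^n$ are $e_1,\dots,e_n$, and $e_0=0$. Time is measured in
arithmetic operations, including comparisons and integer parts.

\subsection{Markets and the aggregate demand oracle}

A market has $m$ buyers, $n$ goods and a supply $s\in\Z_{\ge0}^n$. A
\emph{bundle} is an integer vector $x$ with $0\le x\le s$. Buyer $i$ has an
integer value $v_i(x)$ for each bundle, and utility $u_i(x;p)=v_i(x)-p\cdot x$ at
prices $p\in\R^n$. Values and prices may be negative. The set of bundles
maximizing $u_i(\cdot\,;p)$ is denoted $D(i,p)$.

\begin{definition}[Equilibrium]
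A \emph{Walrasian equilibrium} is a vector $p$ together with bundles
$x^{(i)}\in D(i,p)$ such that $\sum_i x^{(i)}=s$. Such a $p$ is a
\emph{Walrasian price vector}.
\end{definition}

\begin{definition}[Aggregate demand oracle]
On input $p$, the oracle spends time $T_{AD}$ and returns
$d(p)=\sum_i y^{(i)}$ for some bundles $y^{(i)}\in D(i,p)$. Ties are broken
arbitrarily.
\end{definition}

Every statement about $d(p)$ below holds for every admissible answer. The
algorithm is given $s$ and an integer $M\ge1$ with $|v_i(x)|\le M$ for all
$i$ and $x$. It is not given $m$. We put $S=\max\{1,s_1,\dots,s_n\}$ and
$L=\log(2nSM)$, and $\Ot$ hides powers of $L$.

\subsection{Two standard tools}

A \emph{separation oracle} for a convex set $K$, queried at $p$, either reports
that $p\in K$ or returns a vector $g\ne0$ with $g\cdot(p-q)\ge0$ for all
$q\in K$.

\begin{theorem}[Cutting plane methods]\label{thm:cp}
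Suppose we are given $R,\rho>0$ and a separation oracle for a convex set
$K\subseteq[-R,R]^n$ that contains a ball of radius $\rho$. Let
$\kappa=2nR/\rho$. A point of $K$ can be found with $O(n\log\kappa)$ queries and
\begin{enumerate}
\item[(a)] $O(n^4\log\kappa)$ further operations, deterministically
\cite{Vaidya}; or
\item[(b)] $O(n^3\log\kappa)$ further operations, with high probability
\cite[Theorem 1.1]{JLSW}.
\end{enumerate}
\end{theorem}

We count the point found as the last query. Next, for a real $t$ and an integer
$Q\ge1$, let $\round_Q(t)$ be the last continued fraction convergent of $t$ with
denominator at most $Q$. Vectors are rounded coordinatewise.

\begin{theorem}[Continued fractions; see {\cite[Section 6.1]{Schrijver}}]
\label{thm:cf}
The number $\round_Q(t)$ can be computed in $O(\log 2Q)$ operations. If a
fraction with denominator at most $Q$ is at distance less than $1/(2Q^2)$ from
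$t$, then it equals $\round_Q(t)$.
\end{theorem}

\section{Walrasian Prices for General Valuations in
$\Ot(n^2\cdot T_{AD}+n^5)$}\label{sec:general}

Assume that the market has an equilibrium, and fix its bundles
$x^{(1)},\dots,x^{(m)}$. They appear only in the analysis.

\paragraph{The least-norm price.}
Let $P$ be the set of prices $p$ such that $u_i(y;p)-u_i(x^{(i)};p)\le0$ for every
buyer $i$ and bundle $y$. Each of these constraints has the form
\begin{equation}\label{eq:P}
a\cdot p-b\le 0,\qquad\text{where}\quad a=x^{(i)}-y,\quad
b=v_i(x^{(i)})-v_i(y).
\end{equation}
Here $a$ and $b$ are integral, $\norm{a}_\infty\le S$ and $|b|\le2M$. Thus $P$
is a nonempty polyhedron of Walrasian price vectors. Let $p^*$ be its point of
least norm. We cannot see the constraints, but excess supply bounds how much any
of them is violated.

\begin{lemma}\label{lem:revealed}
For every $p\in\R^n$ and every constraint \eqref{eq:P},
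\[
(s-d(p))\cdot(p-p^*)\ \ge\ \max\{0,\ a\cdot p-b\}.
\]
\end{lemma}

\begin{proof}
Write $d(p)=\sum_i y^{(i)}$ with $y^{(i)}\in D(i,p)$. For each buyer,
\[
(x^{(i)}-y^{(i)})\cdot(p-p^*)=
\bigl[u_i(y^{(i)};p)-u_i(x^{(i)};p)\bigr]+
\bigl[u_i(x^{(i)};p^*)-u_i(y^{(i)};p^*)\bigr].
\]
Both brackets are nonnegative. If the given constraint belongs to buyer $i$, the
first bracket is at least $a\cdot p-b$, because $y^{(i)}$ maximizes her utility at
$p$. Now sum over the buyers.
\end{proof}

At any Walrasian price vector, $d(p)=s$ is an admissible answer. So the lemma
also shows that $P$ contains all Walrasian price vectors.

The optimality conditions for minimizing $\frac12\norm{p}^2$ over $P$ say that
$-p^*$ is a nonnegative combination of the vectors $a$ of the constraints tight
at $p^*$. By Carath\'eodory's theorem, these vectors can be chosen linearly
independent. Hence there are a subsystem $Bp\le c$ of \eqref{eq:P} with
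independent rows and a vector $\lambda$ such that
\begin{equation}\label{eq:kkt}
Bp^*=c,\qquad p^*=-B^{\top}\lambda,\qquad\lambda\ge0.
\end{equation}
The subsystem may be empty if $p^*=0$. One parameter will control all the numbers
in the algorithm.

\begin{definition}
An integer $Q\ge1$ is \emph{adequate} if each coordinate of $p^*$ is a fraction
with denominator at most $Q$, and \eqref{eq:kkt} holds for some $B,c,\lambda$ with
$\norm{\lambda}_1\le 2nMQ$.
\end{definition}

\begin{lemma}\label{lem:size}
$Q=(nS)^{2n}$ is adequate.
\end{lemma}

\begin{proof}
We may assume $p^*\ne0$. The matrix $H=BB^{\top}$ is integral and positive
definite, of order at most $n$ and trace at most $(nS)^2$. So its eigenvalues
are at most $(nS)^2$, and their product $\det H$ is a positive integer. It
follows that $\det H\le Q$ and that every eigenvalue is at least $1/Q$.

By \eqref{eq:kkt}, $H\lambda=-c$. Cramer's rule shows that $(\det H)\lambda$ is
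integral, and hence so is $(\det H)p^*$. Finally,
$\norm{\lambda}_1\le\sqrt n\,\norm{\lambda}\le\sqrt n\,Q\norm{c}\le2nMQ$.
\end{proof}

\paragraph{The main inequality.}
Fix any adequate $Q$, with corresponding $B,c,\lambda$, and define
\[
\Lambda=2nMQ,\qquad g(p)=\Lambda\,(s-d(p))+p .
\]
Evaluating $g$ takes one oracle call. Note that $\norm{p^*}\le\Lambda$, since
$\norm{p^*}^2=-\lambda\cdot c\le2M\Lambda\le\Lambda^2$.

\begin{lemma}\label{lem:key}
For every $p\in\R^n$, we have $g(p)\cdot(p-p^*)\ge\norm{p-p^*}^2$.
\end{lemma}

\begin{proof}
Let $\sigma=(s-d(p))\cdot(p-p^*)$. By Lemma \ref{lem:revealed}, $\sigma\ge0$ and
every coordinate of $Bp-c$ is at most $\sigma$. So \eqref{eq:kkt} gives
$p^*\cdot(p-p^*)=-\lambda\cdot(Bp-c)\ge-\Lambda\sigma$. Therefore
\[
g(p)\cdot(p-p^*)=\Lambda\sigma+p^*\cdot(p-p^*)+\norm{p-p^*}^2
\ \ge\ \norm{p-p^*}^2.\qedhere
\]
\end{proof}

\paragraph{Search, Rounding and Elimination.}
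Put $\epsilon=1/(2Q^2)$ and $\delta=\epsilon^2/(4nS\Lambda)$. The algorithm has
three steps.

\begin{enumerate}
\item \emph{Search.} Run a method from Theorem \ref{thm:cp} with $R=2\Lambda$
and $\rho=\delta/2$, answering each query $p$ with $g(p)$. Stop when the method
cannot continue, when it reaches the query or time bound of that theorem, or when
$g(p)=0$. Let $p^1,\dots,p^N$ be the points queried.
\item \emph{Round.} Compute $q^t=\round_Q(p^t)$ for $t=1,\dots,N$.
\item \emph{Eliminate.} Set $w=q^1$. For $t=2,\dots,N$, replace $w$ by $q^t$ if
\[
g\Bigl(\frac{w+q^t}{2}\Bigr)\cdot(w-q^t)>0.
\]
Output $w$.
\end{enumerate}

\begin{lemma}\label{lem:search}
The list $q^1,\dots,q^N$ contains $p^*$. This holds always with method (a), and
with high probability with method (b).
\end{lemma}

\begin{proof}
Call $p$ \emph{near} if $\norm{p-p^*}<\epsilon$, and \emph{far} otherwise. By
Theorem \ref{thm:cf}, every near point rounds to $p^*$. So it suffices to show
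that some query is near.

Consider the cube $K=p^*+[0,\delta]^n$. It lies in $[-R,R]^n$, contains a ball of
radius $\rho$, and consists of near points. Let $p$ be far, and put
$r=\norm{p-p^*}\ge\epsilon$. Since $d(p)\ge0$, every coordinate of $g(p)$ is at
most $\Lambda S+\norm{p}\le2\Lambda S+r$. For $q\in K$ the coordinates of $q-p^*$
lie in $[0,\delta]$, so Lemma \ref{lem:key} gives
\[
g(p)\cdot(p-q)\ \ge\ r^2-n\delta\,(2\Lambda S+r)
\ \ge\ r^2-\frac{\epsilon^2}{2}-\frac{\epsilon r}{4}\ >\ 0 .
\]
Thus $g(p)$ separates every far point $p$ from $K$.

Now compare Step 1 with a run of the same method, using the same random choices,
on a true separation oracle for $K$. That oracle answers as in Step 1 at far
points and gives any correct answer at near points. The two runs make the same
queries up to and including the first near one. By Theorem \ref{thm:cp}, the
second run queries a point of $K$ within its bounds. So it makes a near query,
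and hence so does Step 1.
\end{proof}

\begin{lemma}\label{lem:eliminate}
If the list $q^1,\dots,q^N$ contains $p^*$, then Step 3 outputs $p^*$.
\end{lemma}

\begin{proof}
Consider a test with $w\ne q^t$, and let $z=(w+q^t)/2$. If $q^t=p^*$, then
$w-q^t=2(z-p^*)\ne0$. The tested quantity is positive by Lemma \ref{lem:key}, so
$w$ becomes $p^*$. If $w=p^*$, then $w-q^t=-2(z-p^*)\ne0$. The tested quantity is
negative, so $w$ remains $p^*$. Thus $w=p^*$ from the first appearance of $p^*$ in
the list onwards.
\end{proof}

\begin{proposition}\label{prop:algo}
Let $Q$ be adequate and $\ell=\log(2nSMQ)$. The algorithm makes $O(n\ell)$ oracle
calls. With method (a) it outputs $p^*$ after $O(n^4\ell+n^2\ell\log2Q)$
operations. With method (b) it outputs $p^*$ with high probability after
$O(n^3\ell+n^2\ell\log2Q)$ operations.
\end{proposition}

\begin{proof}
Correctness follows from Lemmas \ref{lem:search} and \ref{lem:eliminate}. As
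$R/\rho=64nS\Lambda^2Q^4$, we have $\log\kappa=O(\ell)$ and $N=O(n\ell)$. Theorem
\ref{thm:cp} bounds the cost of Step 1. Step 2 takes $O(Nn\log2Q)$ operations.
Step 3 takes $N-1$ oracle calls and $O(Nn)$ operations.
\end{proof}

The first half of the main theorem follows.

\begin{theorem}\label{thm:general}
Suppose that a market with integer valuations has a Walrasian equilibrium. Given
$s$, $M$ and an aggregate demand oracle, its least-norm Walrasian price vector can
be computed exactly and deterministically in time
$O(n^2L\cdot T_{AD}+n^5L+n^4L^2)$, where $L=\log(2nSM)$. A randomized algorithm
computes it with high probability in time $O(n^2L\cdot T_{AD}+n^4L^2)$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:algo} with $Q=(nS)^{2n}$, which is adequate by Lemma
\ref{lem:size}. Both $\ell$ and $\log 2Q$ are $O(nL)$.
\end{proof}

\section{Walrasian Prices for Gross Substitutes in
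$\Ot(n\cdot T_{AD}+n^3)$}\label{sec:gs}

For the second half of the main theorem, we only need a smaller adequate $Q$.

\subsection{What we need about gross substitutes}

\begin{definition}[Gross substitutes \cite{KC}]
A valuation on sets of items satisfies \emph{gross substitutes} if, whenever $X$
is demanded at prices $p$ and $p'\ge p$, some set demanded at $p'$ contains
$\{j\in X:p'_j=p_j\}$.
\end{definition}

As in \cite{PW}, when a good has several units, the definition is applied with
each unit treated as a separate item. We use two classical
facts.\footnote{They are often stated for monotone valuations and nonnegative
prices. Adding the same large constant per unit to all values and prices
preserves demand sets and reduces to that case. For several units, apply (ii)
with all copies of a good priced equally.}

\begin{theorem}[Kelso and Crawford \cite{KC}; Gul and Stacchetti \cite{GS}]
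\label{thm:si}
Suppose all valuations satisfy gross substitutes. Then:
\begin{enumerate}
\item[(i)] A Walrasian equilibrium exists.
\item[(ii)] If a bundle $x$ is not in $D(i,p)$, then some bundle $y=x-e_j+e_k$,
with $j,k\in\{0,\dots,n\}$, has $u_i(y;p)>u_i(x;p)$.
\end{enumerate}
\end{theorem}

\subsection{The least-norm price is determined by a forest}

\begin{lemma}\label{lem:forest}
If all valuations satisfy gross substitutes, then $Q=n^2$ is adequate.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:si}(ii), the constraints \eqref{eq:P} with $a$ of the form
$e_j-e_k$ already define $P$. So we can choose $B,c,\lambda$ in \eqref{eq:kkt}
using only these constraints. View a row $e_j-e_k$ of $B$ as an edge $jk$ on the
vertex set $\{0,\dots,n\}$. The rows are independent, so the edges form a forest.

Put $p^*_0=0$. Since $Bp^*=c$, the prices of two vertices in the same tree differ
by an integer of absolute value at most $2nM$. Summing $p^*=-B^{\top}\lambda$ over
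a set $U\subseteq[n]$ gives
\begin{equation}\label{eq:cut}
\sum_{j\in U}p^*_j=\sum_{\text{edges $f$ with exactly one end in $U$}}
\pm\lambda_f .
\end{equation}

In the tree containing $0$, the prices are integers of absolute value at most
$2nM$. In any other tree $T$, they sum to zero by \eqref{eq:cut}, so
$p^*_j=\frac1{|T|}\sum_{k\in T}(p^*_j-p^*_k)$ for $j\in T$. In both cases $p^*_j$
has denominator at most $n$, and $|p^*_j|\le2nM$.

Deleting an edge $f$ splits its tree in two. Let $U$ be a part that does not
contain $0$. Then \eqref{eq:cut} gives
$\lambda_f=|\sum_{j\in U}p^*_j|\le2n^2M$. There are at most $n$ edges, so
$\norm{\lambda}_1\le2n^3M=2nMQ$.
\end{proof}

\subsection{The same algorithm with smaller numbers}

\begin{theorem}\label{thm:gs}
Suppose all valuations are integral and satisfy gross substitutes. Given $s$, $M$
and an aggregate demand oracle, a randomized algorithm computes the least-norm
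Walrasian price vector exactly, with high probability, in time
$O(nL\cdot T_{AD}+n^3L)$, where $L=\log(2nSM)$. A deterministic algorithm computes
it in time $O(nL\cdot T_{AD}+n^4L)$.
\end{theorem}

\begin{proof}
An equilibrium exists by Theorem \ref{thm:si}(i). Apply Proposition
\ref{prop:algo} with $Q=n^2$, which is adequate by Lemma \ref{lem:forest}. Here
$\ell=O(L)$ and $\log2Q=O(n)$.
\end{proof}

If integer prices are wanted, round each coordinate of $p^*$ down. This preserves
every constraint $p_j\le p_k+b$ with $b\in\Z$ and $p_0=0$, so the result is still
in $P$.

\end{document}
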